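# ON THE FLUCTUATIONS AND THE LIMITS OF KORPELEVICH'S EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Korpelevich's extragradient algorithm, with step size below $1/L$, for solvable monotone $L$-Lipschitz variational inequalities in $\mathbb R^d$ with computable data. We show that every run splits orthogonally into a sequence of finite length and a sequence with a computable rate of convergence. It therefore has a computable bound on the number of its $\varepsilon$-fluctuations, without any regularity assumption, although for $d\ge2$ this bound cannot be uniform in the data. In each dimension $d\ge 2$, the coordinates of the limits are exactly the weakly computable real numbers. The fluctuation bound and the weak computability extend to uniformly Fejér monotone sequences in $\mathbb R^d$ with computable moduli and a computable rate of asymptotic regularity. Both fail in $\ell^2$.

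**Keywords:** Extragradient algorithms; fluctuations; Fejér monotonicity; weakly computable reals

**MSC2020 Classification:** 47J25, 03D78, 03F10, 49J40

## 1. Introduction

Let $H=\mathbb R^d$, or $H=\ell^2$ where this is said explicitly. Consider a closed convex set $C\subseteq H$ and a monotone $L$-Lipschitz mapping $T:C\to H$. The set $\mathrm{VIP}(T,C)$ consists of the points $u^*\in C$ with $\langle Tu^*,u-u^*\rangle\ge0$ for all $u\in C$. Starting from $u^0\in C$, the extragradient algorithm generates
$$\begin{cases}\overline u^k=P_C(u^k-\alpha Tu^k),\\ u^{k+1}=P_C(u^k-\alpha T\overline u^k).\end{cases}$$

**Theorem 1** ([11]). *If $\mathrm{VIP}(T,C)\neq\emptyset$ and $0<\alpha<1/L$, then $(u^k)$ has a limit $u^\infty\in\mathrm{VIP}(T,C)$.*

In $\ell^2$ the same holds with a weak limit [13]. We call data satisfying these hypotheses an *instance* and $(u^k)$ its *run*. An instance is *computable* if $P_C$, $T$, $\alpha$ and $u^0$ are computable in the sense of [19].

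Pischke [16] studied the effective content of Theorem 1. Using the theory of Fejér monotone sequences from [8, 9], he obtained a rate of metastability and, given a modulus of regularity, a rate of convergence. He also observed that Neumann's examples [15], built on Specker sequences [18], exclude computable rates of convergence already for $d=1$.

A third kind of information lies between these two. A sequence $(x_k)$ has $N$ *$\varepsilon$-fluctuations* if there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad\|x_{i_s}-x_{j_s}\|\ge\varepsilon\text{ for all }s.$$
A function $b:\mathbb N\to\mathbb N$ is a *fluctuation bound* if there are never more than $b(l)$ many $2^{-l}$-fluctuations. Such bounds are familiar from ergodic theory [2]. They give the rate of metastability $\tilde g^{(b(l))}(0)$, where $\tilde g(n)=n+g(n)$. Kohlenbach and Safarik [10] showed that a computable fluctuation bound is strictly weaker than a computable rate of convergence, and strictly stronger than effective learnability or metastability. The compactness argument of [8] gives metastability, and its recent stochastic extension [14] works with a generalized notion of fluctuation.

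We determine where Theorem 1 lies in this hierarchy, and which numbers it can produce. A real number is *weakly computable* if it is the limit of a computable sequence of finite total variation. By [1], these numbers form a field. It strictly contains the limits of monotone computable sequences and is strictly contained in the limits of all computable sequences. Our results are the following.

1. The run of any computable instance in $\mathbb R^d$ is the orthogonal sum of a sequence of finite length and one with a computable rate of convergence. In particular it has a computable fluctuation bound (Theorem 7).
2. For each $d\ge2$, a real number is a coordinate of the limit of a computable instance in $\mathbb R^d$ if and only if it is weakly computable (Theorem 9).
3. Computable fluctuation bounds exist for all computable, bounded, uniformly Fejér monotone sequences in $\mathbb R^d$ with a computable modulus and a computable rate of asymptotic regularity. This also holds locally for Riemannian distances (Theorem 11 and Corollary 12).
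4. In $\ell^2$, a computable linear instance can fail to have a computable fluctuation bound. The numbers $\langle u^\infty,e\rangle$, for computable instances and computable $e$, have computable approximations with $O(\varepsilon^{-2})$ fluctuations. Every number having one with $O(\varepsilon^{-\gamma})$ fluctuations, for some $\gamma<2$, occurs (Theorem 16).

Unlike the rates in [16], our bound is not uniform: it depends on two further integers attached to the run. Some non-uniformity is unavoidable, and in the plane the number of fluctuations can exceed any prescribed computable function infinitely often (Proposition 14). The moduli extracted in [16] do not by themselves imply our bound (Example 15).

The main idea is that the past of a run restricts its future. A large variation in some direction forces all sufficiently late iterates into a thin slab. So in each direction, either the variation stays finite, or we can wait for it to become large and thereby certify convergence.

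Several earlier results are close to this. Sequences that are Fejér monotone with respect to a set with interior have finite length [3, Proposition 5.10]. Bounded self-contracted curves are rectifiable [12, 5, 6], and Definition 4 below is a delayed form of that notion. Real numbers approximable with monotone error were studied in [17]. The last-iterate estimate we need is due to Cai, Oikonomou and Zheng [4].

## 2. Preliminary estimates

In this section $H$ may be $\mathbb R^d$ or $\ell^2$. Replacing $T$ by $\alpha T$, we assume from now on that $\alpha=1$ and that $T$ is $\theta$-Lipschitz for a rational $\theta<1$. Put $\kappa=1-\theta^2$. Fix $u^*\in \mathrm{VIP}(T,C)$ and a positive integer $B\ge\|u^0-u^*\|$. With $N_C$ denoting the normal cone, set $\nu^0=0$ and
$$\overline\nu^k=u^k-Tu^k-\overline u^k\in N_C(\overline u^k),\qquad \nu^{k+1}=u^k-T\overline u^k-u^{k+1}\in N_C(u^{k+1}).$$
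In the next two proofs we write $a=u^k-\overline u^k$ and $a'=u^k-u^{k+1}$. As $P_C$ is nonexpansive, $\|a'-a\|\le\theta\|a\|$.

The first inequality below is Korpelevich's estimate at an approximate solution, compare [16, Lemma 4].

**Lemma 2.** *Let $z\in C$ and $w\in Tz+N_C(z)$. Then*
$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-\kappa\|u^k-\overline u^k\|^2+2\langle w,z-\overline u^k\rangle,\tag{1}$$
$$\|u^{k+1}-(z-w)\|^2\le\|u^k-z\|^2+\|w\|^2/\kappa.\tag{2}$$

*Proof.* From $\langle\overline\nu^k,a'-a\rangle\ge0$ we get $\langle T\overline u^k,a'-a\rangle\le\langle a,a'-a\rangle+\theta\|a\|\|a'-a\|$. Together with $\langle\nu^{k+1},u^{k+1}-z\rangle\ge0$, this gives
$$\begin{aligned}\|u^k-z\|^2-\|u^{k+1}-z\|^2&\ge\|a'\|^2+2\langle T\overline u^k,u^{k+1}-z\rangle\\
&\ge\|a\|^2+\|a'-a\|^2-2\theta\|a\|\|a'-a\|+2\langle T\overline u^k,\overline u^k-z\rangle\\
&\ge\kappa\|a\|^2+2\langle w,\overline u^k-z\rangle.\end{aligned}$$
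The last step uses monotonicity and $w-Tz\in N_C(z)$. This proves (1). By (1), the left side of (2) is at most
$$\|u^k-z\|^2-\kappa\|a\|^2+2\theta\|w\|\|a\|+\|w\|^2\le\|u^k-z\|^2+(1+\theta^2/\kappa)\|w\|^2,$$
and $1+\theta^2/\kappa=1/\kappa$. □

Taking $w=0$ in (1) shows that the distance to any solution is nonincreasing, and that
$$\|u^i-u^j\|\le 2B,\qquad\sum_k\|u^k-\overline u^k\|^2\le B^2/\kappa.\tag{3}$$

We need all late iterates to be approximate solutions. This is the result of [4]. We include a proof, which is also valid in $\ell^2$.

**Lemma 3** (cf. [4]). *The vectors $w^k=Tu^k+\nu^k$ satisfy $\|w^k\|\le 3B/\sqrt{\kappa k}$ for $k\ge1$.*

*Proof.* We have $w^{k+1}=a'+e$, where $e=Tu^{k+1}-T\overline u^k$ satisfies $\|e\|\le\theta\|a'-a\|$. In particular $\|w^{k+1}\|\le3\|a\|$. The four numbers
$$\langle\nu^k,a\rangle,\quad\langle\overline\nu^k,a'-a\rangle,\quad-\langle\nu^{k+1},a'\rangle,\quad\langle Tu^k-Tu^{k+1},a'\rangle$$
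are nonnegative. Twice their sum is
$$2\langle w^k,a\rangle+2\langle a,a'-a\rangle-2\langle w^{k+1},a'\rangle\le\|w^k\|^2-\|w^{k+1}\|^2-\|a'-a\|^2+\|e\|^2 .$$
Hence $\|w^{k+1}\|\le\|w^k\|$. By (3), $k\|w^k\|^2\le\sum_{i=1}^k\|w^i\|^2\le9B^2/\kappa$. □

**Definition 4.** Let $X$ be a set and $\rho:X\times X\to[0,R]$. A sequence $(x_k)$ in $X$ is *self-contracted for $\rho$ with delay $m:\mathbb N\to\mathbb N$ and defect $c$* if
$$\sum_{k<n}\big(\rho(x_{k+1},x_j)-\rho(x_k,x_j)\big)^+\le c\qquad\text{for all }n\text{ and all }j\ge m(n).$$

**Lemma 5.** *The run $(u^k)$ is self-contracted for $\rho(x,z)=\|x-z\|^2$, with $R=4B^2$, defect $B^2$ and delay $m(n)=\lceil(18n/\kappa)^2\rceil$.*

*Proof.* By (3), $\|u^j-\overline u^k\|\le3B/\sqrt\kappa$. Apply (1) with $z=u^j$ and $w=w^j$. For $n\geq1$ and $j\ge m(n)$, Lemma 3 gives
$$\|u^{k+1}-u^j\|^2-\|u^k-u^j\|^2\le\frac{18B^2}{\kappa\sqrt j}\le\frac{B^2}{n}.\qquad\square$$

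Define the cross-difference of $\rho$ by
$$[x,y;z,w]=\rho(x,w)-\rho(y,w)-\rho(x,z)+\rho(y,z).$$
For the squared norm it equals $2\langle y-x,w-z\rangle$.

**Lemma 6.** *In the situation of Definition 4,*
$$\sum_{k<n}\big|[x_k,x_{k+1};x_i,x_j]\big|\le2(R+2c)\qquad\text{for all }i,j\ge m(n).$$
*In particular, with the delay from Lemma 5,*
$$\sum_{k<n}|\langle u^{k+1}-u^k,u^j-u^i\rangle|\le6B^2\qquad\text{for all }i,j\ge m(n).\tag{4}$$

*Proof.* Let $D_k(z)=\rho(x_k,z)-\rho(x_{k+1},z)$. For $z\in\{x_i,x_j\}$, the sum $\sum_{k<n}D_k(z)$ telescopes to at most $R$, and the negative parts of its terms add up to at most $c$. So $\sum_{k<n}|D_k(z)|\le R+2c$. Finally, $[x_k,x_{k+1};x_i,x_j]=D_k(x_j)-D_k(x_i)$. □

## 3. The effective content of Korpelevich's theorem

### 3.1. A bound on the fluctuations

**Theorem 7.** *Let $(u^k)$ be the run of a computable instance in $\mathbb R^d$. There are an orthogonal projection $P$ with computable entries, a number $\Lambda\in\mathbb N$ and a computable function $r$ such that*

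1. $\sum_k\|Pu^{k+1}-Pu^k\|\le\Lambda$,
2. $\|(I-P)(u^i-u^j)\|\le2^{-l}$ *for all $l$ and all $i,j\ge r(l)$.*

*Consequently, $b(l)=r(l+1)+2^{l+1}\Lambda$ is a computable fluctuation bound for $(u^k)$.*

*Proof.* Write $\Delta_k=u^{k+1}-u^k$ and consider the increasing sequence of seminorms
$$V_n(v)=\sum_{k<n}|\langle\Delta_k,v\rangle|.$$
Let $P$ be the orthogonal projection onto the subspace $W=\{v\mid\sup_nV_n(v)<\infty\}$. Summing over an orthonormal basis of $W$ shows that $\sum_k\|P\Delta_k\|$ is finite. Let $\Lambda\in\mathbb N$ bound this sum.

*The projection is computable.* Consider the matrices $Q\in[-1,1]^{d\times d}$ with
$$Q=Q^\top=Q^2,\qquad\operatorname{tr}Q=\dim W,\qquad\sum_{k<n}\|Q\Delta_k\|\le\Lambda\ \text{ for all }n.$$
The range of such a $Q$ lies in $W$ and has the dimension of $W$. So $P$ is the only such matrix. Failure of the conditions is semidecidable, so we can enumerate rational open boxes exhausting the complement of $\{P\}$ in the cube. Given $l$, search for a rational open ball of radius $2^{-l}$ which, with finitely many of these boxes, covers the cube. The search ends by compactness, and the ball found contains $P$.

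*The other component has a computable rate.* We may assume $W\ne\mathbb R^d$. The numbers
$$\sigma_n=\min\{V_n(v)\mid v\in W^\perp,\ \|v\|=1\}$$
form a computable sequence, since $P$ is computable. For each $M$, the increasing open sets $\{V_n>M\}$ cover the compact unit sphere of $W^\perp$. Hence $\sigma_n\to\infty$. For $i,j\ge m(n)$ and $v=u^j-u^i$, inequality (4) yields
$$\sigma_n\|(I-P)v\|\le V_n((I-P)v)\le V_n(v)+V_n(Pv)\le6B^2+2B\Lambda.$$
Given $l$, search for an $n$ with $\sigma_n>2^l(6B^2+2B\Lambda)$ and put $r(l)=m(n)$.

*Counting.* In any family of $2^{-l}$-fluctuations, at most $r(l+1)$ begin before time $r(l+1)$. During each of the others, $(Pu^k)$ moves by at least $2^{-l-1}$. There are at most $2^{l+1}\Lambda$ of those. □

The proof describes a single algorithm, which computes $b$ from the run and the four numbers $B$, $\theta$, $\dim W$ and $\Lambda$. For a rate of convergence, no finite amount of extra information suffices, by the examples mentioned in the introduction.

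### 3.2. The possible limits

Theorem 7 restricts the limit. For the converse, we steer a run along a given polygon. The construction extends Neumann's one-dimensional examples [15]. A related realization of smooth curves as gradient flows is given in [7].

**Lemma 8.** *Let $H=\mathbb R^d$ or $\ell^2$, and let $(p_n)$ be a computable sequence converging in norm to $p$. Suppose that there is a computable sequence of rationals $0<\eta_n<\|p_{n+1}-p_n\|$ with*
$$\langle p_{n+1}-p_n,p_j-p_{n+1}\rangle\ge\eta_n\|p_j-p_{n+1}\|\qquad\text{for all }j>n.$$
*Then there is a computable instance whose run converges in norm to $p$. In it, $C=H$, $\alpha=1$, and $T$ is the $\frac12$-Lipschitz gradient of a convex function.*

*Proof.* We may assume $\eta_n\le2^{-n}$. The circular cone
$$K_n=p_{n+1}+\{v\mid\langle p_{n+1}-p_n,v\rangle\ge\eta_n\|v\|\}$$
contains $p$ and all $p_j$ with $j>n$. The map $S_n=I-P_{K_n}$ is the $1$-Lipschitz gradient of $\frac12\operatorname{dist}(\cdot,K_n)^2$. It is computable uniformly in $n$, as the projection onto a circular cone has an elementary formula.

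We choose rationals $0<c_n\le2^{-n-2}$ and integers $0=k_0<k_1<\cdots$. Let $(u_n^k)_k$ be the run of $T_n=\sum_{i<n}c_iS_i$ from $p_0$. We require
$$\|u_n^{k_n}-p_n\|<\eta_n,\qquad\|u_{n+1}^k-u_n^k\|<2^{-n}\ \text{ for }k\le k_n.\tag{5}$$
The first condition holds for $n=0$. Both are semidecidable, so $c_n$ and $k_{n+1}$ can be found by search once we know that they exist.

Suppose that $T_n$ and $k_n$ are given. By the rotational symmetry of the cones, the run of $T_n$ stays in the affine hull of $p_0,\dots,p_n$. By Theorem 1, it converges in norm to a zero $q$ of $T_n$. As $T_np_n=0$, Fejér monotonicity gives $\|q-p_n\|<\eta_n$. Hence
$$\langle q-p_{n+1},v\rangle\le0\qquad\text{for all }v\in K_n-p_{n+1}.$$
Thus $S_nz=z-p_{n+1}$ on the segment $[q,p_{n+1}]$. On this segment $T_n$ vanishes, because its zero set is convex and contains both endpoints.

For $0<c\le 2^{-n-2}$, the points $z_j=p_{n+1}+(1-c)^j(q-p_{n+1})$ therefore satisfy
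$$z_{j+1}=z_j-(T_n+cS_n)z_j.$$
Given $\delta>0$, choose $k'\ge k_n$ with $\|u_n^{k'}-q\|<\delta$. Let $(v^k)$ be the run of $T_n+cS_n$ from $p_0$. For all small $c$, continuity gives $\|v^{k'}-q\|<\delta$ as well as the second condition in (5). Iterating (2) with $\kappa=3/4$ yields
$$\|v^{k'+j}-z_j\|^2\le\delta^2+\tfrac43c\,\|q-p_{n+1}\|^2\qquad\text{for all }j.$$
Since $z_j\to p_{n+1}$, we get $\|v^{k'+j}-p_{n+1}\|<\eta_{n+1}$ for small $\delta$ and $c$ and large $j$. This completes the recursion.

The series $T=\sum_nc_nS_n$ converges effectively on bounded sets. So $T$ is a computable $\frac12$-Lipschitz gradient of a convex function, and $Tp=0$. Its run from $p_0$ is $u^k=\lim_nu_n^k$, and (5) gives $\|u^{k_n}-p_n\|\le3\cdot2^{-n}$. A subsequence thus converges to the solution $p$. By Fejér monotonicity, so does the whole run. □

**Theorem 9.** *The limit of a computable instance in $\mathbb R^d$ has weakly computable coordinates. Conversely, if $x\in\mathbb R^d$ has weakly computable coordinates, then some computable instance in $\mathbb R^{d+1}$ has a limit of the form $(x,t)$.*

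*In particular, for every $d\ge2$, the coordinates of limits of computable instances in $\mathbb R^d$ are exactly the weakly computable reals.*

*Proof.* By Theorem 7, the point $(I-P)u^\infty$ is computable. So $Pu^k+(I-P)u^\infty$ is a computable sequence of finite length with limit $u^\infty$.

Conversely, let $(x_n)$ be a computable sequence of finite length with limit $x$. Put $p_n=(x_n,t_n)$, where
$$t_0=0,\qquad t_{n+1}=t_n+2\|x_{n+1}-x_n\|+2^{-n}.$$
Then $(p_n)$ converges, and for $j\ge i$ the difference $p_j-p_i$ lies in the cone $\{(y,t)\mid t\ge2\|y\|\}$. Any two vectors $v,w$ in this cone satisfy $\langle v,w\rangle\ge\frac35\|v\|\|w\|$. So Lemma 8 applies with $\eta_n=2^{-n-1}$. □

The restriction $d\ge2$ is necessary. On the line, Fejér monotonicity makes the midpoint of each upward step a lower bound for $u^\infty$, and the midpoint of each downward step an upper bound. So either $u^\infty$ is computable or the run is eventually monotone.

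### 3.3. Other iterations and other distances

The fluctuation bound needs neither the special form of the algorithm nor an inner product.

**Definition 10.** Let $X\subseteq\mathbb R^d$ and $\eta>0$. A function $\rho:X\times X\to[0,R]$ is *$\eta$-aligned* if, for all $x\ne y$ and $z\ne w$ in $X$,
$$\left\|\frac{y-x}{\|y-x\|}-\frac{w-z}{\|w-z\|}\right\|\le\eta\quad\text{implies}\quad[x,y;z,w]\ge\eta\|y-x\|\|w-z\|.$$

This holds for some $\eta$ in each of the following cases.

1. $X$ is bounded and $\rho$ is the squared Euclidean distance.
2. $X$ is bounded and $\rho(x,z)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$, where $\nabla f$ is strongly monotone and Lipschitz. Here $[x,y;z,w]=\langle\nabla f(y)-\nabla f(x),w-z\rangle$.
3. $X$ is a sufficiently small coordinate ball in a smooth Riemannian manifold and $\rho$ is the squared distance. Here $[x,y;z,w]$ is an average of values of $-\partial_1\partial_2\rho$ on the pair $(y-x,w-z)$. This bilinear form is continuous and equals twice the metric tensor on the diagonal.

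**Theorem 11.** *Let $\rho$ be $\eta$-aligned on $X\subseteq\mathbb R^d$. Let $(x_k)$ be a computable sequence in $X$ which is self-contracted for $\rho$ with a computable delay $m$ and finite defect $c$. Then $(x_k)$ has a computable fluctuation bound, and it converges to a point with weakly computable coordinates.*

*Proof.* We may take $\eta$, $R$ and $c$ rational. Choose a finite set $E\subseteq\mathbb Q^d$ such that every unit vector is within $\eta/4$ of $E$. For $e\in E$, put
$$h_e(v)=\Big(2\|v\|-\tfrac4\eta\big\|v-\|v\|e\big\|\Big)^+.$$
Then $\|v\|\le\max_eh_e(v)\le2\|v\|$. If $h_e(v)$ and $h_e(w)$ are both positive, the directions of $v$ and $w$ differ by at most $\eta$. Define
$$s_n^e=\max\Big\{\sum_{t<N}h_e(x_{k_{t+1}}-x_{k_t})\ \Big|\ N\ge0,\ k_0<\dots<k_N\le n\Big\}.$$
This sequence is computable, and $s_j^e-s_i^e\ge h_e(x_j-x_i)\ge0$ for $j\ge i$.

We claim that
$$s_n^e\cdot h_e(x_j-x_i)\le8(R+2c)/\eta\qquad\text{for }i,j\ge m(n).\tag{6}$$
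Indeed, alignment gives
$$h_e(x_{k_{t+1}}-x_{k_t})\,h_e(x_j-x_i)\le\tfrac4\eta\big|[x_{k_t},x_{k_{t+1}};x_i,x_j]\big|.$$
The cross-difference on the right is the sum of $[x_k,x_{k+1};x_i,x_j]$ over $k_t\le k<k_{t+1}$. Summing over $t$ and using Lemma 6 proves (6).

Let $E_0$ be the finite set of those $e$ for which $(s_n^e)$ is bounded, and put $s_n=\sum_{e\in E_0}s_n^e$. Given $l$, search for an $n$ with $s_n^e>2^{l+3}(R+2c)/\eta$ for all $e\in E\setminus E_0$. Choose $r(l)\ge m(n)$ so that $r$ is computable and increasing. By (6),
$$\|x_j-x_i\|\le\max\{s_j-s_i,\ 2^{-l}\}\qquad\text{for }j\ge i\ge r(l).$$
If $\Lambda\in\mathbb N$ bounds $(s_n)$, then $r(l+1)+2^l\Lambda$ is a fluctuation bound. In particular $(x_k)$ converges. Its computable subsequence $(x_{r(l)})$ has length at most $\Lambda+2$. □

Recall the setting of [8], with decreasing sets $AF_n\subseteq X$ of approximate solutions. A modulus $\chi$ of uniform Fejér monotonicity for $\rho$ ensures in particular that
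$$\rho(x_{k+1},z)<\rho(x_k,z)+\tfrac1{n+1}\qquad\text{for }z\in AF_{\chi(k,1,n)}.$$
A *rate of asymptotic regularity* is a function $\Phi$ with $x_j\in AF_n$ for all $j\ge\Phi(n)$.

**Corollary 12.** *Let $(x_k)$ be a computable sequence in $X\subseteq\mathbb R^d$.*

1. *Suppose that it is uniformly Fejér monotone for an $\eta$-aligned $\rho$, with a computable modulus and a computable rate of asymptotic regularity. Then the conclusions of Theorem 11 hold.*
2. *Suppose that $x_k\to x$ and $\sum_k(\|x_{k+1}-x\|^2-\|x_k-x\|^2)^+<\infty$. Then $x$ has weakly computable coordinates.*

*Proof.* For the first claim, take defect $1$ and delay $m(n)=\Phi(\max_{k\le n}\chi(k,1,n))$.

For the second, let the integer $c$ exceed the given sum. Starting from $k_0=0$, search for $k_{l+1}>k_l$ with
$$\sum_{k<k_l}\big(\|x_{k+1}-x_{k_{l+1}}\|^2-\|x_k-x_{k_{l+1}}\|^2\big)^+<c.$$
Such an index exists since $x_k\to x$. The bounded sequence $(x_{k_l})$ is self-contracted for the squared norm with delay $n+1$ and defect $c$. Apply Theorem 11. □

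The first part covers, for example, the iterates of a computable firmly nonexpansive map on $\mathbb R^d$ with a fixed point, whose residuals are $O(k^{-1/2})$. This includes the proximal point algorithm with constant step. The second part covers every convergent computable variant of Korpelevich's algorithm that is Fejér monotone with respect to its limit.

## 4. The role of the assumptions

### 4.1. The size of the bound

We identify $\mathbb R^2$ with $\mathbb C$, and we fix an injective computable enumeration $f$ of the halting set. All instances constructed below are unconstrained and have $\alpha=1$.

**Lemma 13.** *Let $Tz=\mu z$ with $\mu=\delta+i\omega$, where $0<\omega\le\frac12$ and $0\le\delta\le\omega^2$. Let $u^0\ne0$. For $k\le1/(12\omega^2)$ we have $\frac34|u^0|\le|u^k|\le|u^0|$, and these iterates contain $\lfloor1/(48\omega)\rfloor$ many $|u^0|$-fluctuations.*

*Proof.* We have $u^k=\lambda^ku^0$ with $\lambda=1-\mu+\mu^2$, and $|\lambda|\le1$ by (1). Also
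$$|\lambda-e^{-i\omega}|\le\omega^2/2+\delta+|\mu|^2\le3\omega^2.$$
So $|\lambda^k-e^{-ik\omega}|\le\frac14$ in the stated range. Within this range, iterates that are $\lceil\pi/\omega\rceil\le4/\omega$ steps apart have distance at least $(2\cos\frac14-\frac12)|u^0|\ge|u^0|$. □

Put $\omega_n=2^{-s-1}$ if $n=f(s)$, and $\omega_n=0$ if $n$ is not in the range of $f$. This is a computable sequence of reals.

**Proposition 14.** *Consider computable instances in $\mathbb R^2$ with $L\le\frac12$, $T0=0$ and $u^0=1$.*

1. *No algorithm computes a bound on the number of $1$-fluctuations from a program for $T$.*
2. *For every computable $b$, some such instance has more than $b(l)$ many $2^{-l}$-fluctuations for infinitely many $l$.*

*Proof.* For the first claim, take $Tz=i\omega_nz$. By Lemma 13, a bound for this instance bounds any $s$ with $f(s)=n$. An algorithm would thus decide the halting set.

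For the second, recursively choose radii $r_j=2^{-l_j}$ and positive rationals $\tau_j$, in the order $r_0=1,\tau_0,r_1,\tau_1,\dots$, such that
$$\tau_0\le\tfrac1{16},\quad\tau_{j+1}\le\tfrac12\tau_j,\quad\Big\lfloor\frac1{96\tau_j}\Big\rfloor>b(l_j+2),\quad r_{j+1}\le\frac{r_j}{16}e^{-1/\tau_j}.$$
Let $\psi_j(r)$ be $1+\tau_j\log(16r/r_j)$, truncated to $[0,1]$. It vanishes for $r\le r_{j+1}$, equals $1$ for $r\ge r_j/16$, and satisfies $0\le r\psi_j'\le\tau_j$. Set
$$S_jz=\big(\tau_j^2\psi_j(|z|)+i\tau_j\psi_j(|z|)^2\big)z.$$
In the polar frame, the symmetric part of the Jacobian of $S_j$ is almost everywhere
$$\begin{pmatrix}\tau_j^2(\psi_j+r\psi_j')&\tau_j\psi_jr\psi_j'\\ \tau_j\psi_jr\psi_j'&\tau_j^2\psi_j\end{pmatrix}.$$
This matrix is diagonally dominant with nonnegative diagonal. The Jacobian has norm at most $\tau_j+3\tau_j^2+\tau_j^3\le2\tau_j$. Hence $T=\sum_jS_j$ is computable, monotone and $\frac14$-Lipschitz. Its only zero is $0$.

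The run converges to $0$ and satisfies $|u^{k+1}|\ge\frac12|u^k|$. So for each $j$, some iterate has modulus in $(r_j/4,r_j/2]$. On the annulus $r_j/16\le|z|\le r_j$ we have $Tz=(\delta+i\omega)z$, where
$$\omega=\sum_{n\ge j}\tau_n\le2\tau_j,\qquad\delta=\sum_{n\ge j}\tau_n^2\le\omega^2.$$
Start the linear run of Lemma 13 at that iterate. For the stated range of steps, its points $u^k$ and $\overline u^k$ have modulus in $[9r_j/64,5r_j/8]$, so it agrees with the actual run. This gives more than $b(l_j+2)$ fluctuations of size $2^{-l_j-2}$. □

For $b(l)=4^l$ the run has infinite length. So the second component in Theorem 7 cannot be omitted.

### 4.2. Asymptotic regularity and alignment

**Example 15.** Put $\delta_s=2^{-f(s)-1}$ and $a_s=2\sum_{i<s}\delta_i$. Define a sequence in $\mathbb R^2$ in stages. Stage $s$ consists of $(a_s,0)$, followed by $s+1$ points alternating between $(a_s+\delta_s,\delta_s)$ and $(a_s+\delta_s,-\delta_s)$. Any fluctuation bound satisfies $b(f(s))\ge s$, so it computes the halting set.

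Let $I_n=[a_n,2]\times\{0\}$ and $AF_n=\{z\mid\operatorname{dist}(z,I_n)\le\frac1{n+1}\}$. Up to the first point of stage $n$, the Euclidean distance to each point of $I_n$ is nonincreasing. This gives a computable modulus of uniform Fejér monotonicity. The points $(a_n,0)\in AF_n$ give a computable approximate $F$-point bound for $F=\bigcap_nAF_n$. The $\frac1{2n+2}$-neighbourhood of $AF_{2n+1}$ lies in $AF_n$, which gives uniform closedness.

Thus all three kinds of moduli in [16, Lemmas 9–11] are present. The rate of asymptotic regularity in Corollary 12 therefore cannot be replaced by an approximate $F$-point bound.

Alignment cannot be dropped from Theorem 11 either. Let $(t,y)$ occur no later, and $(t',y')$ no earlier, than the first point of stage $n$. Then $|y|\le a_n-t$ and $|y'|\le t'-a_n$, so their distance in the maximum norm is $t'-t$. For this distance, the sequence is self-contracted with computable delay and defect $0$.

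### 4.3. Infinite dimension

Call a real number *$\gamma$-approximable* if it is the limit of a computable sequence with a fluctuation bound of order $O(2^{\gamma l})$, where $\gamma>0$. The sequence may be taken rational, by changing its $n$-th term by at most $2^{-n}$.

**Theorem 16.** *Let $H=\ell^2$.*

1. *There is a computable instance with linear $T$ whose run converges in norm, stays in a computably compact set, and has no computable fluctuation bound.*
2. *For every computable instance and every computable $e\in H$, the number $\langle u^\infty,e\rangle$ is $2$-approximable.*
3. *If $\gamma<2$, every $\gamma$-approximable real equals $\langle u^\infty,e\rangle$ for some computable $e$ and some computable instance with norm convergent run. Some of these numbers are not weakly computable.*

*Proof of 1.* Regard $\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Let $(Tz)_n=i\omega_nz_n$ and $u^0=(2^{-n})_n$. The run stays in $\{z\mid|z_n|\le2^{-n}\text{ for all }n\}$ and converges coordinatewise, hence in norm. By Lemma 13, every fluctuation bound satisfies $b(f(s))\ge\lfloor2^{s+1}/48\rfloor$. It therefore computes the halting set.

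*Proof of 2.* We may assume $\|e\|\le1$. Put $k_0=1$ and $k_{l+1}=m(k_l)$, with $m$ from Lemma 5. Suppose that the computable sequence $\langle u^{k_l},e\rangle$ has $N$ $\varepsilon$-fluctuations. Keep the odd-numbered ones, and let $v_1,\dots,v_M$, with $M\ge N/2$, be the corresponding differences of iterates.

If one of these ends at time $k_l$, the next starts no earlier than $m(k_l)$. So (4) gives $\sum_{s<t}|\langle v_s,v_t\rangle|\le6B^2$ for each $t$. With suitable signs,
$$(M\varepsilon)^2\le\Big\|\sum_t\pm v_t\Big\|^2\le M(4B^2+12B^2).$$
Hence $N\le32B^2/\varepsilon^2$.

*Proof of 3.* Let $t=\lim t_n$ be $\gamma$-approximable. We may assume that $\gamma\in(1,2)$ and all $t_n$ are rational. After rescaling and prefixing a term, we may also assume $|t_n|<1$ and $t_0=0$.

For $j\ge0$, put $a_0^j=0$. Let $a_n^j=t_n$ if $|t_n-a_{n-1}^j|\ge2^{-j}$, and $a_n^j=a_{n-1}^j$ otherwise. Then $a_n^0=0$ and $|a_n^j-t_n|<2^{-j}$. For $0\le i\le j$, the sequence $(a_n^j)_n$ has $O(2^{\gamma i})$ jumps of size in $[2^{-i},2^{-i+1})$. So its variation is $O(2^{(\gamma-1)j})$.

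For $j\ge1$, the numbers $x_n^j=a_n^j-a_n^{j-1}$ lie in an interval of length $w_j=6\cdot2^{-j}$. Their variation $\sigma_n^j$ up to time $n$ is $O(2^{(\gamma-1)j})$. Define
$$y_j(\sigma)=w_j^{-1/2}\int_0^\sigma\mathbf 1_{[s,s+3w_j]}\,ds\in L^2(\mathbb R).$$
The normalized integrands at $s$ and $s'$ have inner product $(3w_j-|s-s'|)^+/w_j$. Hence $\|y_j(\sigma)\|^2\le9w_j\sigma$, and for $\sigma\le\sigma'\le\sigma''$,
$$\langle y_j(\sigma')-y_j(\sigma),\,y_j(\sigma'')-y_j(\sigma')\rangle\ge\min\{\sigma'-\sigma,w_j\}\cdot\min\{\sigma''-\sigma',w_j\}.$$
Since $|x_{n'}^j-x_n^j|\le\min\{\sigma_{n'}^j-\sigma_n^j,w_j\}$ for $n'\ge n$, the points $q_n^j=(x_n^j,y_j(\sigma_n^j))$ satisfy
$$\langle q_{n+1}^j-q_n^j,\ q_{n'}^j-q_{n+1}^j\rangle\ge0\qquad\text{for }n'>n.\tag{7}$$

Fix a rational $0<\beta<1-\gamma/2$ and put
$$p_n=\big(-2^{-n},(2^{\beta j}q_n^j)_{j\ge1}\big)\in\mathbb R\oplus\bigoplus_{j\ge1}\big(\mathbb R\oplus L^2(\mathbb R)\big).$$
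This space is computably isometric to $\ell^2$. The $j$-th block converges as $n\to\infty$, and its squared norm is $O(2^{(2\beta+\gamma-2)j})$ uniformly in $n$. So $(p_n)$ is computable and converges in norm to some $p$.

By (7) and the choice of the first coordinate,
$$\langle p_{n+1}-p_n,p_{n'}-p_{n+1}\rangle\ge2^{-2n-3}\qquad\text{for }n'\ge n+2.$$
Lemma 8 thus applies with $\eta_n=2^{-2n-3}/D$, where the integer $D\ge1$ bounds the diameter of $(p_n)$. Let $e$ have first coordinate $0$ and $j$-th block $(2^{-\beta j},0)$. Then $\langle p_n,e\rangle=\sum_jx_n^j=t_n$, and so $\langle p,e\rangle=t$.

It remains to give a $1$-approximable real that is not weakly computable, compare [20]. List all partial computable rational sequences $g_1,g_2,\dots$, cutting each off before its variation exceeds $1$. Every weakly computable real is the limit of a total $g_i$.

Let $t_n$ be the value at stage $n$ of $\sum_i\xi_i8^{-i}$, where the digits $\xi_i\in\{0,1\}$ are initially $0$. Each stage attends to one $i$, and each $i$ is attended to infinitely often. We flip $\xi_i$ if the last term of $g_i$ computed so far is within $8^{-i}/10$ of $t_n$.

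Between two consecutive flips of $\xi_i$, either an earlier digit flips or $g_i$ moves by at least $(\frac67-\frac15)8^{-i}\ge\frac128^{-i}$. So the number $N_i$ of flips of $\xi_i$ satisfies
$$N_i\le1+2\cdot8^i+\sum_{j<i}N_j,$$
whence $N_i\le3\cdot8^i$. An $8^{-i}$-fluctuation requires a flip of one of the first $i$ digits, so $t=\lim t_n$ is $1$-approximable. If some $g_i$ converged to $t$, then $\xi_i$ would flip infinitely often. Hence $t$ is not weakly computable. □

We do not know whether every $2$-approximable real occurs in part 2 of Theorem 16.
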